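# Trapped at the Edge: Edge Flow Can Fail to Learn Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Flow (Marion, 2026) is a continuous-time model of gradient descent at the edge of stability. One of its proposed applications is logistic regression on separable data, where gradient descent converges for every learning rate $\eta$. We prove that Edge Flow does not share this property. Take $n$ separable examples in any dimension, with an intercept and two classes of different sizes, and fix $\eta_0>8n$. For almost every such dataset, once the features are multiplied by a small enough factor $\gamma$, Edge Flow started at the origin predicts the majority class at all positive times, for every $\eta\ge\eta_0$. It remains at the edge of stability forever, and its loss diverges if the minority class has at least two examples. With a single feature, the threshold $8n$ is sharp as $\gamma\to0$. For fixed $\eta>8n$, small $\gamma$ and large $K$, Edge Gradient Descent with $K$ substeps needs $\Omega(K^2/\gamma^2)$ iterations on these datasets to classify one minority example, whereas gradient descent fits all the data in $O(1/\gamma^2)$ iterations. Capping the oscillation magnitude of the (unfloored) flow restores convergence for every separable dataset and every learning rate.

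## 1 Introduction

With a large learning rate $\eta$, gradient descent (GD) often runs at the *edge of stability* (EoS), where the top eigenvalue of the Hessian, or *sharpness*, stays close to $2/\eta$ (Cohen et al., 2021). The iterates oscillate, and the oscillations push the sharpness down through the *self-stabilization* mechanism of Damian et al. (2023). Continuous-time models of this regime include Central Flow (Cohen et al., 2025) and Rod Flow (Regis and Chewi, 2026a,b). Central Flow has since been derived by multiple scales (Berthier, 2026) and, for structured losses on finite macroscopic horizons, by rigorous averaging (Triggiano, 2026).

*Edge Flow* (Marion, 2026) is a particularly simple model. A center descends the loss averaged over two endpoints, a direction tracks the top Hessian eigenvector, and a magnitude grows at a rate equal to the excess sharpness at the center. Its discretization, *Edge Gradient Descent* (EGD), has a second stepsize $\rho=\eta/K$. In Marion's experiments, Edge Flow predicts when cross-entropy training exits EoS, and a larger $K$ improves stability. Marion asks under which conditions the model applies and whether EGD is provably faster than GD, and suggests using Edge Flow to isolate the benefit of large learning rates in logistic regression.

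Logistic regression is a good test because GD is well understood there. GD may cycle on non-separable data (Meng et al., 2024), but on separable data it converges for every $\eta$ (Wu et al., 2023). It leaves EoS in finite time, and learning rates $\eta\ge n$ give an accelerated rate on $n$ examples (Wu et al., 2024). Recent work sharpens the exit time and the rate (Crawshaw and Liu, 2026; Wen et al., 2026; Gong and Li, 2026). We are not aware of any corresponding theorem for Edge Flow or EGD, so we ask:

> *For which learning rates does Edge Flow learn linearly separable data?*

**Contributions.**

1. **A permanent trap.** Suppose that one input coordinate, such as the intercept, is on a sufficiently larger scale than the others, and is correlated with the labels without separating them. For almost every separable choice of the other coordinates, and all learning rates beyond an explicit threshold, Edge Flow from the origin classifies by the large coordinate forever (Theorem 2). The loss is convex, and the top Hessian eigenvalue is simple.

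2. **A sharp threshold.** Edge Flow converges on separable data if $\eta S_\infty<2$, where $S_\infty$ is the limiting sharpness at infinity (Theorem 1). The constant $2$ cannot be increased. With an intercept, imbalanced classes and one feature of vanishing scale, the transition occurs at $\eta=8n$ (Corollary 3).

3. **A lower bound for EGD.** On the same datasets, at a fixed learning rate above the threshold and for large $K$, EGD needs $\Omega(K^2)$ times as many iterations as GD with stepsize $\eta$. It also needs $\Omega(K)$ times as many as GD with stepsize $\rho$ (Theorem 4).

4. **A repair.** A ceiling on the magnitude makes Edge Flow converge on separable data for every $\eta$. The capped flow satisfies the EoS-phase bound of Wu et al. (2024) with the same constants. The Rod Flow of Regis and Chewi (2026b) preserves this ceiling automatically, which separates the two models (Theorem 1).

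## 2 Edge Flow on Separable Data

### 2.1 Setup and notation

Let $\ell(m)=\log(1+e^{-m})$ and $\sigma(m)=1/(1+e^{-m})$. We absorb the labels into the inputs $z_i\in\mathbb R^d$ and consider
$$L(w)=\sum_{i=1}^n p_i\,\ell(z_i^\top w),\qquad p_i>0,\qquad \sum_i p_i=1 .$$
The data are *separable* if some unit vector $w_*$ satisfies $z_i^\top w_*\ge\Gamma>0$ for all $i$. We write
$$R=\max_i\|z_i\|,\qquad S(w)=\lambda_{\max}(\nabla^2L(w)),\qquad S_\infty=\limsup_{\|w\|\to\infty}S(w).$$

**Definition 1** (Edge Flow; Marion, 2026). With $H=\nabla^2L(\bar w)$, Edge Flow is the system
$$\dot{\bar w}=-\tfrac12\big(\nabla L(\bar w+xu)+\nabla L(\bar w-xu)\big),\tag{1}$$
$$\dot u=2\big(H-(u^\top Hu)I\big)u,\tag{2}$$
$$\dot x=\big(S(\bar w)-2/\eta\big)x.\tag{3}$$

We always start from $\bar w_0=0$, a unit top eigenvector $u_0$ of $\nabla^2L(0)$, and $x_0=\varepsilon\in(0,1]$. Solutions are global because $\nabla L$ and $\nabla^2L$ are bounded.

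**Floors.** Marion's implementation also imposes $x_t\ge\varepsilon_t$, where either $\varepsilon_t=\varepsilon$ or $\varepsilon_t=|\nabla L(\bar w_t)^\top u_t|$. In continuous time, this replaces (3) by
$$x_t=Y_t+\sup_{s\le t}(\varepsilon_s-Y_s)_+,\qquad Y_t=\varepsilon+\int_0^t\big(S(\bar w_s)-2/\eta\big)x_s\,ds .\tag{4}$$
The discrete rule $x\leftarrow\max(x,\varepsilon_t)$ satisfies the same formula, with a sum in place of the integral.

**The benchmark.** Theorem 1 of Wu et al. (2024) states that GD from the origin on separable data, with any stepsize $s>0$, satisfies
$$\frac1k\sum_{l<k}L(w_l)\le\frac{1+\log^2(\Gamma^2sk)+s^2R^4/4}{\Gamma^2sk}.\tag{5}$$
They take $R\le1$ and equal weights. The form above follows by rescaling the data, repeating examples, and continuity in the weights.

### 2.2 Continuous time: Edge Flow

We say that a flow *converges* if $x_t\to0$ exponentially, $L(\bar w_t)\to0$, and $\bar w_t$ stays within a bounded distance of gradient flow.

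**Theorem 1** (Convergence). *Let the data be separable.*

*(i) If $\eta S_\infty<2$, then Edge Flow without a floor converges. With either floor, its time-averaged loss tends to zero. If no $d$ of the $z_i$ are linearly dependent, then $S_\infty\le(d-1)R^2\max_ip_i/4$.*

*(ii) Let $\eta>0$ be arbitrary and $\varepsilon\le\eta R/2$. Edge Flow with no floor and with the ceiling $x\leftarrow\min(x,\eta R/2)$ converges, and for $t\ge\Gamma^{-2}$,*
$$\frac1t\int_0^tL(\bar w_s)\,ds\le\frac{1+\log^2(\Gamma^2t)+\eta^2R^4/4}{\Gamma^2t}.\tag{6}$$
*The same holds for the Rod Flow of Regis and Chewi (2026b), started with half-length at most $\eta R/2$.*

The proof is in Appendix A. The ceiling is natural because half of a GD step has length at most $\eta R/2$. At $t=\eta k$, the right-hand side of (6) equals that of (5) with $s=\eta$.

**Datasets with a dominant coordinate.** The negative results concern data of the form
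$$z_i=\xi_i\,(1,\gamma f_i),\qquad 0<|\xi_i|\le1,\qquad f_i\in\mathbb R^{d-1},\tag{7}$$
where $\gamma>0$ is small. If $\xi_i=\pm1$ is the label, this is logistic regression with an intercept and features $\gamma f_i$. More generally, shrinking all coordinates but the first puts any dataset with nonzero first coordinates in $[-1,1]$ into this form.

**Assumption A.** *The vectors $\xi_i(1,f_i)$ are separable, the set $N=\{i:\xi_i<0\}$ is nonempty, and $\bar\xi:=\sum_ip_i\xi_i>0$.*

We call $N$ the *minority*. Up to the sign of the first coordinate, the last condition only says that $\bar\xi\ne0$. Let $r_i=|\xi_i|$, let $\chi_i$ be the indicator of $i\in N$, and set
$$\eta_c=\frac{8}{p_{\min}\,r_{\min}^2}.$$
For an intercept and equal weights, $\eta_c=8n$.

**Definition 2** (Generic features). Let $\omega$ be the point of smallest norm in the polytope
$$\Big\{\sum_ip_ir_i(q_i-\chi_i)f_i\ :\ q\in[0,\tfrac12]^n,\ \ \sum_ip_ir_i(q_i-\chi_i)=0\Big\}.\tag{8}$$
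The features are *generic* if $\min_if_i^\top\omega$ is attained at a single index $j$.

For fixed $p$ and $\xi$, almost every separable choice of features is generic (Lemma 5).

**Theorem 2** (The trap). *Suppose that Assumption A holds and the features are generic. Fix $\eta_0>\eta_c$, $\varepsilon\in(0,1]$ and $\beta>0$. There exist $\gamma_0,t_1,c,C>0$ such that, for all $\gamma\le\gamma_0$ and all $\eta\ge\eta_0$, Edge Flow on the data (7), with either floor or with none, has the following properties.*

*(i) It misclassifies the whole minority forever: $z_i^\top\bar w_t<0$ for all $i\in N$ and all $t>0$.*

*(ii) It never exits EoS: for all $t\ge t_1$, we have $x_t\ge c(1+\gamma^2t)$ and $|S(\bar w_t)-2/\eta|\le\beta$. Moreover, $\frac1t\int_0^tS(\bar w_s)\,ds\to2/\eta$.*

*(iii) If $|N|\ge2$, then $L(\bar w_t)\ge c\gamma^2t-C$ for all $t$.*

Note that $\gamma_0$ does not depend on $\eta$, so one dataset traps Edge Flow at all learning rates $\eta\ge\eta_0$.

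**Corollary 3** (Sharp threshold). *Take $n$ equally weighted separable examples with an intercept, distinct scalar features $\gamma f_i$, and two nonempty classes of different sizes. Edge Flow without a floor converges if*
$$\eta<\frac{8n}{1+\gamma^2\max_if_i^2}.$$
*For every $\eta_0>8n$ and all small enough $\gamma$, it predicts the majority class on every example, for all $t>0$ and all $\eta\ge\eta_0$.*

*Proof.* Apply Theorem 1(i) with $d=2$, and Theorem 2. Distinct scalar features are generic because $\omega\neq0$ by Lemma 5. ∎

**Why the trap forms.** The Hessian of the logistic loss does not depend on the labels, so self-stabilization can operate on either side of a decision boundary. To become correctly classified, a minority example must pass through margin zero. There, it alone contributes $p_i\|z_i\|^2/4>2/\eta$ to the sharpness, so the magnitude grows as the example approaches the boundary.

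At a large magnitude, each example is classified correctly at one endpoint and incorrectly at the other. Every example then pulls on the center with weight about $1/2$. The majority wins and pushes the minority example back. Meanwhile, the weights on the informative features keep growing, and the magnitude grows with them.

### 2.3 Discrete time: Edge Gradient Descent

EGD applies forward Euler with stepsize $\rho=\eta/K$ to (1) and (3), and replaces (2) by $u\leftarrow Hu/\|Hu\|$. The magnitude update may use $S(\bar w)$, as in Definition 2 of Marion (2026), or the estimate $\|Hu\|$, as in Algorithm 1 there.

**Theorem 4** (Lower bound for EGD). *Suppose that Assumption A holds and the features are generic. Fix $\eta>\eta_c$ and $\varepsilon\in(0,1]$. There exists $c>0$ such that, for all $\gamma,\rho\le c$, both versions of EGD, with either floor or with none, misclassify every example in $N$ at every iteration*
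$$1\le k\le\frac{c}{\gamma^2\rho^2}=\frac{c\,K^2}{\gamma^2\eta^2}.$$

**Comparison with GD.** If $(a,b)$ separates the vectors $\xi_i(1,f_i)$, then $(\gamma a,b)$ separates the data (7), so $\Gamma=\Omega(\gamma)$. A loss below $p_{\min}\log2$ implies perfect classification. By (5), GD with stepsize $s\le\eta$ therefore reaches a perfect classifier within $O(1/(\gamma^2s))$ iterations. This is $O(1/\gamma^2)$ for $s=\eta$ and $O(K/\gamma^2)$ for $s=\rho$. For large $K$, EGD is slower than GD at both of its stepsizes.

## 3 Derivation of the Trap

This section proves Theorem 2. The first coordinate of the center and the magnitude form a fast oscillator, while the other coordinates drift along $\omega$. The drift is unbounded, so finite-horizon averaging does not suffice. We instead construct a region that the flow enters and never leaves.

The Lyapunov function extends the self-stabilization energy of Damian et al. (2023), also studied by Berthier (2026), to unbounded magnitudes. We add a small cross term to it, a device familiar from hypocoercivity (Villani, 2009). The estimate on the drift is in the spirit of Gilbert's (1966) minimum-norm algorithm.

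### 3.1 Two-timescale decomposition

Let $P=\sum_{i\in N}p_ir_i$. Assumption A gives $0<P<\frac12\sum_ip_ir_i$, so the hyperplane in (8) meets the interior of the cube. Hence the polytope, and with it $\omega$, depends continuously on $(\xi,f)$.

Let $q^*$ represent $\omega$ in (8). The optimality conditions, which are necessary and sufficient, state that for some $\lambda\in\mathbb R$,
$$(q_i-q_i^*)(f_i^\top\omega-\lambda)\ge0\qquad\text{for all $i$ and all }q_i\in[0,\tfrac12].\tag{9}$$
Some $q_i^*$ is positive and some is below $\frac12$, so $|\lambda|\le\max_i|f_i^\top\omega|$.

**Lemma 5.** *Under Assumption A, $\omega\ne0$, and every minimizer $j$ of $f_i^\top\omega$ satisfies $p_jr_j/2<P$. Genericity is an open condition on $(\xi,f)$. For fixed $p$ and $\xi$, it holds for almost every separable $f$.*

*Proof.* We have $(0,\omega)=\sum_ip_i|q_i^*-\chi_i|\,\xi_i(1,f_i)$. This is a nontrivial nonnegative combination of separable vectors, so $\omega\ne0$. Therefore
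$$0<\|\omega\|^2=\sum_ip_ir_i(q_i^*-\chi_i)(f_i^\top\omega-\lambda).$$
By (9), a term can be positive only if $i\in N$ and $f_i^\top\omega<\lambda$. Fix such an $i$. Then $f_j^\top\omega<\lambda$ as well, and $q_i^*=q_j^*=\frac12$. If $j\in N$, the inequality $p_jr_j/2<P$ is immediate. Otherwise it follows from $P=\sum_lp_lr_lq_l^*\ge(p_ir_i+p_jr_j)/2$.

Openness follows from the continuity of $\omega$. For density, replace $f_j$ by $f_j-s\omega$ with $s>0$ small, and keep $q^*$. This multiplies $\omega$ by a positive number. If we multiply $\lambda$ by the same number, (9) still holds, and $j$ is now the unique minimizer. The non-generic features thus form a semialgebraic set with empty interior, which has measure zero. ∎

**Normalization.** Set $\mu=\gamma^2$, $\nu=2/\eta$ and $\nu_0=2/\eta_0$. The dynamics are equivariant under rotations. Consider the planar rotation that aligns $(1,\gamma f_j)$ with the first axis. It preserves the form (7), and replaces $\xi_i$ by $\xi_i+O(\mu)$ and $f_i$ by $f_i-f_j+O(\mu)$. Translating all features by the same vector does not change (8).

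We may therefore assume that $f_j=0$, at the price of letting the data depend on $\mu$ and converge to a generic dataset as $\mu\to0$. For small $\mu$, we have $r_i\le1.04$ and $R\le1.1$, and $f_i^\top\omega$ is bounded below by a positive constant for $i\neq j$. In particular, both floors are at most $1.1$. Fix $\nu_1\in(\nu_0,2/\eta_c)$.

Throughout this section, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the limiting dataset and on $\nu_0,\nu_1$. They are uniform in $\nu\in(0,\nu_0]$. Subscripts $a,b,x$ denote partial derivatives.

**Coordinates.** Write
$$\bar w=(a,b/\gamma),\qquad u=\frac{(1,\gamma\theta)}{\sqrt{1+\mu\|\theta\|^2}},\qquad s_i=a+f_i^\top b .$$
Then $z_i^\top\bar w=\xi_is_i$, and our goal is to keep every score $s_i$ positive. The Hessian is
$$H=\sum_ih_i\,(1,\gamma f_i)(1,\gamma f_i)^\top,\qquad h_i=p_ir_i^2\,\ell''(r_is_i).$$
Put $h=\sum_ih_i$ and $\tilde h=\sum_{i\ne j}h_i$. Equation (2) and the power step become, respectively,
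$$\dot\theta=2\sum_ih_i(1+\mu f_i^\top\theta)(f_i-\theta),\qquad
\theta\leftarrow\frac{\sum_ih_i(1+\mu f_i^\top\theta)f_i}{\sum_ih_i(1+\mu f_i^\top\theta)} .\tag{10}$$
For small $\mu$, both preserve the convex hull of the $f_i$. By Brouwer's theorem, the second map has a fixed point in this hull. That fixed point gives an eigenvector of $H$ with eigenvalue $h(1+O(\mu))$, which exceeds half the trace. So the top eigenvalue is simple, and up to the irrelevant sign of $u_0$, the vector $\theta$ starts and stays in the hull.

Since $f_j=0$, we also have
$$h-C\mu\|\theta\|\le u^\top Hu\le\|Hu\|\le S(\bar w)\le\operatorname{tr}H\le h+C\mu\tilde h .\tag{11}$$

**Reduced equations.** Define $y=h-\nu$ and
$$q_i=\tfrac12\big[\sigma(-r_i(s_i+x))+\sigma(-r_i(s_i-x))\big],$$
$$F(a,x,b)=\sum_ip_ir_i(q_i-\chi_i),\qquad G(a,x,b)=\sum_ip_ir_i(q_i-\chi_i)f_i .$$
We have $\ell(\xi_is)=\ell(r_is)+\chi_ir_is$, and the scores at the two endpoints are $s_i\pm x(1+O(\mu\|\theta\|))$. So, whenever the floor is inactive,
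$$\dot a=F+e_1,\qquad \dot b=\mu(G+e_2),\qquad \dot x=x(y+e_3),\tag{12}$$
$$|e_1|+\|e_2\|\le C\mu x\|\theta\|,\qquad |e_3|\le C\mu(\tilde h+\|\theta\|).\tag{13}$$
The equations for $a$ and $b$ also hold when the floor is active, and $|\dot a|\le C$ and $\|\dot b\|\le C\mu$ at all times. By (11), both versions of EGD take Euler steps for (12), with errors satisfying (13).

**Admissible states.** Let
$$\mathcal A=\{(a,b):\ \min_is_i>0,\ \ h\le\nu_1\}.$$
Since $\nu_1<p_ir_i^2\ell''(0)$ with a uniform gap, all scores are at least $c$ on $\mathcal A$. The identity $\ell'''(m)=-\ell''(m)\tanh(m/2)$ then gives $-h_a\asymp h$ on $\mathcal A$. For each $b$, the section of $\mathcal A$ is a half-line along which $h$ decreases from $\nu_1$ to $0$. Also, $q_i\in[0,\frac12]$ on $\mathcal A$.

Set $\tau=\mu t$, $T=1+\tau$ and $M=T+a$. Fix $\delta>0$ with $\delta\|f_i\|\le f_i^\top\omega/2$ for all $i$. We call $(a,b,\tau)$ *admissible* if $(a,b)\in\mathcal A$ and
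$$\|b-\tau\omega\|\le3\sqrt T+\delta T .\tag{14}$$
At an admissible state, $a=s_j>0$, and for $i\ne j$,
$$cT-C\le f_i^\top b\le CT,\qquad cM-C\le s_i\le CM,\qquad \tilde h\le Ce^{-cM}.\tag{15}$$

### 3.2 Dynamics of the oscillation magnitude

We first locate the magnitude at which the two classes balance. Let $D=-F_a>0$ and $g(a,b)=\sum_ip_ir_i\sigma(-r_is_i)$.

**Lemma 6.** *At an admissible state, $F$ is strictly increasing in $x>0$, and*
$$F\le-c\ \text{ if }x\le\max(1.2,\,cM),\qquad F\ge c\ \text{ if }x\ge CM .$$
*For $x\ge1$, we have $F_x\asymp D$. All first and second derivatives of $F$ are $O(D)$.*

*Proof.* Put $h_i^\pm=p_ir_i^2\ell''(r_i(s_i\pm x))$. Then $D=\frac12\sum_i(h_i^-+h_i^+)$ and $F_x=\frac12\sum_i(h_i^--h_i^+)$. Moreover,
$$\frac{h_i^+}{h_i^-}=\left(\frac{1-\tanh(r_is_i/2)\tanh(r_ix/2)}{1+\tanh(r_is_i/2)\tanh(r_ix/2)}\right)^2 .$$
This ratio is below $1$ for $x>0$, and below $1-c$ for $x\ge1$. Together with $|\ell'''|\le\ell''$, this proves the claims about derivatives.

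For $m\ge0$ we have $\sigma(-m)\le2\ell''(m)$, so $g\le2\nu_1/r_{\min}\le P/2$. Concavity of $s\mapsto s/(1+s)$ gives $q_i\le\sigma(-r_is_i)\cosh(r_ix)$. If $x\le1.2$, then $\cosh(r_ix)<1.9$, and hence $F\le1.9\,g-P\le-P/20$.

Next, let $1.2\le x\le c'M$ for a small constant $c'$. Then $M\ge1/c'$. By (15), every $q_i$ with $i\ne j$ is as small as we wish once $c'$ is small. Since $q_j\le\frac12$ and $p_jr_j/2<P$, we get $F\le-c$.

Finally, if $x\ge C'M$ for a large constant $C'$, every $q_i$ is close to $\frac12$. Then $F$ is close to $\bar\xi/2>0$. ∎

Thus $F(a,\cdot,b)$ has a unique zero $x_*(a,b)$, with $x_*>1.2$ and $x_*\asymp M$.

**The energy.** Define the nonnegative functions
$$U(a,b)=g(a,b)+\nu a-\inf_{a':\,(a',b)\in\mathcal A}\big(g(a',b)+\nu a'\big),\qquad
W(a,x,b)=\int_{x_*(a,b)}^xF(a,x',b)\,\frac{dx'}{x'} .$$
We have $U_a=-y$ and $0<U_{aa}\le C$. The infimum is attained at the point $a_*(b)$ where $h=\nu$. It follows that
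$$U\ge cy^2 .\tag{16}$$

Let $\Omega$ be the set of admissible states with $x\ge1$ and $U+W\le1$. By Lemma 6, $x\asymp M$ on $\Omega$. Compare $F=\int_{x_*}^xF_x\,dx'$ with
$$W_a=-\int_{x_*}^xD\,\frac{dx'}{x'},\qquad W_b=\int_{x_*}^xF_b\,\frac{dx'}{x'} .$$
Using Lemma 6 and $W\le|F|\,|\log(x/x_*)|$, we obtain
$$W\le C|F|,\qquad W_aF\le-\frac{cF^2}{M},\qquad |W_a|+\|W_b\|\le\frac{C|F|}{M}.\tag{17}$$
These bounds only use admissibility, $x\geq1$ and $x\asymp M$.

On $\Omega$ we also have
$$\|U_b\|\le C/M .\tag{18}$$
Indeed, $U_b=g_b(a,b)-g_b(a_*,b)$ and $\|g_b\|\le C\tilde h$. By (15), the first term is $O(e^{-cM})$ and the second is $O(\min(\nu,e^{-cT}))$. Because $f_i^\top b\ge-C$, a bounded $a'$ is allowed in the infimum defining $U$, and so $\nu a\le U+C\le C$. Hence $M\min(\nu,e^{-cT})\le Te^{-cT}+\nu a\le C$, which proves (18).

**The cross term.** For a small $\kappa>0$, let $a_\kappa(b)$ be the point of the section of $\mathcal A$ where $h=\nu+\kappa$. Set
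$$\phi=a-a_\kappa(b),\qquad Z=\frac{\kappa\,\phi}{M}\log\frac xM,\qquad V=U+W+Z .$$
Admissible states satisfy $h\le Ce^{-ca}$, so $0<a_\kappa\le C\log(1/\kappa)$. Also, $\|\nabla a_\kappa\|=\|h_b\|/|h_a|\le C$. On $\Omega$, this gives
$$|\phi|\le C\kappa^{-1/4}M,\qquad |Z|\le C\kappa^{3/4}.$$
Next, $U(a_\kappa,b)\le\int_{a_\kappa}^{a_*}h\,da\le C\int_{a_\kappa}^{a_*}|h_a|\,da=C\kappa$. Convexity of $U$ in $a$ therefore yields
$$\phi\,y\le U(a_\kappa,b)-U(a,b)\le C\kappa-U .\tag{19}$$

**The trapping region.** We use three small parameters, chosen in this order: a level $v>0$, then $\kappa$, then $\mu$. Each is sufficiently small in terms of the previous ones. We call a state *trapped* if
$$(a,b,\tau)\text{ is admissible},\qquad U+W\le3v,\qquad x^2\|\theta\|\le2\mu^{-1/4}.\tag{20}$$
By (16), a trapped state has $h\le\nu_0+C\sqrt v<\nu_1$, so $(a,b)$ is interior to $\mathcal A$. By Lemma 6, $W\ge c\log(1.2/x)$ for $x\le1.2$, so a trapped state has $x>1.15$. In particular, it belongs to $\Omega$ and the floor is inactive.

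**Lemma 7.** *At a trapped state,*
$$M\dot V\le-cF^2-\kappa U+C\kappa^{3/2}.\tag{21}$$
*The right-hand side is negative if $V\ge v$.*

*Proof.* By (13), (15) and (20), the three errors are $O(\mu^{3/4}/M)$. We may thus assume that they are at most $\kappa^2/M$, and that $\mu\le\kappa^2$. We compute
$$\dot U=-y(F+e_1)+U_b^\top\dot b,\qquad \dot W=F(y+e_3)+W_a(F+e_1)+W_b^\top\dot b .$$
The terms $yF$ cancel in the sum. By (17) and (18),
$$M(\dot U+\dot W)\le-cF^2+C\kappa^2 .$$
Both $|\dot\phi|$ and $|\dot M|$ are at most $|F|+C\kappa^2$. Hence
$$M\dot Z=\kappa\phi(y+e_3)+\kappa\dot\phi\log\frac xM-\frac{\kappa\phi}{M}\Big(1+\log\frac xM\Big)\dot M\le\kappa\phi y+C\kappa^{3/4}(|F|+\kappa^2).$$
Inequality (19) and Young's inequality now give (21).

If $V\ge v$, then $U+C|F|\ge v/2$ by (17). So either $U\ge v/4$ or $|F|\ge cv$. In both cases, the right-hand side of (21) is negative for small $\kappa$. ∎

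### 3.3 Dynamics of the oscillation direction

An error in the direction is multiplied by the growing magnitude at the endpoints. The next lemma shows that the direction aligns fast enough to compensate.

**Lemma 8.** *Suppose that the state is trapped on $[t_0,t]$, and that $x^2\|\theta\|\le\mu^{-1/4}$ at time $t_0$. Then $x^2\|\theta\|\le\mu^{-1/4}+1$ on $[t_0,t]$.*

*Proof.* By (10) and (11), $\dot\theta=-2h_j\theta+O(\tilde h)$ and $\dot x\le(h_j+C\tilde h)x$. The terms in $h_j$ cancel, so almost everywhere
$$\frac{d}{dt}\big(x^2\|\theta\|\big)\le Cx^2\tilde h\le Ce^{-cM}.$$
Whenever $x^2\|\theta\|\ge\mu^{-1/4}$, we have $M\ge c\mu^{-1/8}$. Since also $M\ge\mu t$, the derivative is then at most $C\exp(-c\mu^{-1/8})\,e^{-c\mu t}$. For small $\mu$, the integral of this bound over $[0,\infty)$ is at most $1$. ∎

### 3.4 Dynamics of the center

We now show that the slow coordinates follow the ray $\tau\omega$.

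**Lemma 9.** *Suppose that the state is trapped on $[t_0,t]$, and that $\|b-\tau\omega\|\le1$ at time $t_0$. Then $\|b-\tau\omega\|\le2\sqrt T+\delta T$ on $[t_0,t]$.*

*Proof.* Integrate (21), and integrate $M\dot V$ by parts. On the interval, $|V|\le4v$, $|\dot M|\le C$ and $M\le C(1+t)$. Therefore $\int_{t_0}^tF^2\le Cv(1+t)$. By the Cauchy–Schwarz inequality,
$$\mu\int_{t_0}^t|F|\le C\sqrt v\,T .\tag{22}$$

We have $F=\sum_ip_ir_i(q_i-q_i^*)$ and $G-\omega=\sum_ip_ir_i(q_i-q_i^*)f_i$. Since $q_i\in[0,\frac12]$, condition (9) gives
$$\omega^\top(G-\omega)\ge\lambda F .$$

Let $\zeta$ be the projection of $x-a$ onto the interval $[\min_if_i^\top b,\ \max_if_i^\top b]$. Then $|\zeta|\le CT$, and
$$b^\top(G-\omega)=\zeta F+\sum_ip_i(q_i-q_i^*)\,m_i',\qquad m_i'=r_i(f_i^\top b-\zeta).$$
The number $m_i'$ lies between $0$ and $m_i=r_i(s_i-x)$. Also, $\frac12\sigma(-m_i)\le q_i\le\sigma(-m_i)$. There are two cases.

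- If $m_i\ge0$, then $(q_i-q_i^*)m_i'\le\sigma(-m_i)\,m_i\le1$.
- If $m_i<0$, then $(q_i-q_i^*)m_i'\le(\frac12-q_i)|m_i|\le\frac12\sigma(m_i)|m_i|\le1$.

Combining these bounds,
$$\frac12\frac{d}{d\tau}\|b-\tau\omega\|^2=(b-\tau\omega)^\top(G-\omega+e_2)\le1+CT(|F|+\kappa^2).\tag{23}$$
By (22), we get $\|b-\tau\omega\|^2\le2T+C\sqrt v\,T^2$. The claim follows once $C\sqrt v\le\delta^2$. ∎

### 3.5 The onset of the edge of stability

It remains to show that the flow reaches the trapping region from the origin.

**Lemma 10.** *There is $t_1$ such that, for small $\mu$ and every $\nu\in(0,\nu_0]$, some time $t_0\le t_1$ has the following properties. All scores are positive on $(0,t_0]$, and at time $t_0$,*
$$(a,b)\in\mathcal A,\qquad U+W<v/2,\qquad \|b-\tau\omega\|\le1,\qquad x^2\|\theta\|\le\mu^{-1/4}.$$

*Proof.* Setting $\mu=0$ in (12) gives $b=0$ and the planar system
$$\dot a=F(a,x,0),\qquad \dot x=x\big(h(a,0)-\nu\big),\qquad a_0=0 .\tag{24}$$
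Its floor, if there is one, is $\varepsilon$ or $|F(a,0,0)|$, and is at most $1$. The map in (4) is Lipschitz in the uniform norm. By Grönwall's inequality, the solution of (12) converges to that of (24) as $\mu\to0$, uniformly on bounded time intervals and in $\nu\in[0,\nu_0]$. The limit depends continuously on $\nu$.

We have $F(0,x,0)=\bar\xi/2>0$ for every $x$. So the planar solution has $a>0$ for all $t>0$. For small $\mu$, the same identity gives $\dot s_i\ge\bar\xi/4$ on a fixed initial interval. Together with uniform convergence, this makes all scores positive on any fixed interval $(0,t_1]$.

We claim that, for each $\nu\in[0,\nu_0]$, the planar solution reaches the interior of $\mathcal A$ with $U+W<v/2$.

*Case $\nu>0$.* Let $E=g(a,0)+\nu a+W(a_*,x,0)$. By Lemma 6, its sublevel sets in $[0,\infty)\times(0,\infty)$ are compact. The floor only raises $x$ where $F(a_*,x,0)<0$, which decreases $E$. Thus
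$$\dot E\le y\,\big(F(a_*,x,0)-F(a,x,0)\big).$$
Both $h$ and $F$ decrease strictly in $a\ge0$, so the right-hand side is negative unless $a=a_*$. The solution therefore stays in a compact set and is Lipschitz in time.

We now use Barbalat's lemma: a uniformly continuous function with a convergent integral tends to zero. Applied to the right-hand side above, it gives $a\to a_*$. Applied to $\dot a=F$, it gives $x\to x_*$. Hence $U+W\to0$.

*Case $\nu=0$.* Here $x$ is nondecreasing. If $x$ were bounded, then $a$ would be bounded, because $F\to-P$ as $a\to\infty$ for bounded $x$. Then $h$ would be bounded below and $x$ would grow exponentially, a contradiction. So $x\to\infty$.

For each $A$, we then eventually have $F\ge\bar\xi/4$ whenever $a\le A$. Hence $a\to\infty$ and $U=g\to0$. If $|F|$ were eventually bounded below, then $a$ would grow linearly, $h$ would be integrable, and $x$ would be bounded. So $F\to0$ along a sequence of times. Along this sequence, Lemma 6 gives $x\asymp M$, and (17) gives $W\to0$.

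This proves the claim. The function $U+W$ is continuous in the state, the data and $\nu\in[0,\nu_0]$. By compactness, finitely many times $t_0$ serve all values of $\nu$ and all small $\mu$. The last two bounds in the lemma hold because $b,\tau=O(\mu)$ and $x$ is bounded on $[0,t_1]$. ∎

**Proof of Theorem 2.** At the time $t_0$ of Lemma 10, the state is trapped and $V<v$. Consider the maximal interval starting at $t_0$ on which it remains trapped. On this interval, Lemma 7 gives $V\le v$, and hence $U+W\le2v$. Lemmas 8 and 9 strictly improve the bound on $x^2\|\theta\|$ and the bound (14). The point $(a,b)$ stays interior to $\mathcal A$. By continuity, the interval is $[t_0,\infty)$.

All scores are therefore positive for all $t>0$, which proves (i).

For $t\ge t_0$, we have $x\asymp M\ge1+\gamma^2t$. By (11) and (16), $|S(\bar w)-\nu|\le C(\sqrt v+\mu)$, which is at most $\beta$ for small $v$. Since $1\le x\le C(1+t)$ and the floor is inactive,
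$$\int_{t_0}^t\big(S(\bar w_s)-\nu\big)\,ds=\log\frac{x_t}{x_{t_0}}=o(t).$$
This proves (ii).

If $|N|\ge2$, pick $i\in N\setminus\{j\}$. By (15), $L(\bar w_t)\ge p_ir_is_i\ge c\gamma^2t-C$ for $t\geq t_0$. For $t\le t_0$ the bound is trivial, since $\gamma^2t\le1$. This proves (iii). ∎

## 4 The Cost of Refining the Discretization

We now prove Theorem 4. The squared frequency of the oscillator grows at most in proportion to $M$. We show that the Euler error is absorbed as long as $\rho M$ is small. In this section $\eta=\eta_0$ is fixed, and constants may depend on it. The stepsize $\rho$ is small in terms of $v$ and $\kappa$.

On $\Omega$, the bound $\nu a\le C$ now shows that $a$ is bounded. Therefore $h\ge c$ and $M\asymp T$. Put $\alpha=a-a_*(b)$, so that $|y|\asymp|\alpha|$ and $y\alpha\le0$. By (10) and (15), a power step taken from $\Omega$ produces $\|\theta\|\le Ce^{-cM}$. The last condition in (20) is thus maintained automatically.

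**A second source of dissipation.** Let
$$\hat F=F(a_*,x,b),\qquad \hat W=W(a_*,x,b),\qquad \hat V=V+U+\hat W .$$
The bounds (17) also hold at $(a_*,x,b)$. By Lemma 6, $\|\nabla\log D\|\le C$, so $D$ changes by a bounded factor under bounded displacements. In particular, $\hat F-F=\alpha\bar D$ for some $\bar D\asymp D$. At a trapped state, the derivative along (12) therefore satisfies
$$\frac{d}{dt}(U+\hat W)=y(\hat F-F)+O(\kappa^2/M)\le-cD\alpha^2+C\kappa^2/M .$$
Adding (21), we obtain
$$M\,\frac{d\hat V}{dt}\le-cMD\alpha^2-cF^2-\kappa U+C\kappa^{3/2}.\tag{25}$$

**The Euler error.** View $\hat V$ as a function of $(a,b,\tau,x)$ on $\Omega$. The first two derivatives of $a_*$ and $a_\kappa$ are bounded, since $|h_a|\ge c$ at those points. The gradient of $x_*$ is bounded by Lemma 6. Differentiating the integrals for $W_a$ and $W_b$ then shows that all second derivatives of $\hat V$ in $(a,b,\tau)$ are bounded.

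From $\hat V_x=(F+\hat F+\kappa\phi/M)/x$, the mixed second derivatives involving $x$ are $O(1/M)$, and
$$|\hat V_{xx}|\le C\big(D/M+1/M^2\big).$$

Take one EGD step from a trapped state satisfying $\|b-\tau\omega\|\le2\sqrt T+\delta T$ and $\rho M\le\kappa^2$. The variables $a,b,\tau,\log x$ move by $O(\rho)$. The conditions defining $\Omega$ hold with a uniform slack, and $U+W$ has bounded derivatives in these variables. So the whole segment of the step lies in $\Omega$, and the floor remains inactive.

Moreover, $|\Delta x|\le C\rho(M|\alpha|+1)\le C$, so $D$ changes by a bounded factor along the segment. The Taylor remainder for $\hat V$ is therefore at most $C\rho^2(1+MD\alpha^2)$. After multiplication by $M/\rho$, this is at most $C\kappa^2(1+MD\alpha^2)$, which (25) absorbs. We conclude that
$$M_k\,\frac{\hat V_{k+1}-\hat V_k}{\rho}\le-cF_k^2-\kappa U_k+C\kappa^{3/2}.\tag{26}$$

**Proof of Theorem 4.** As $\mu,\rho\to0$, EGD converges to the planar system (24) on bounded time intervals, by the discrete Grönwall inequality. Since $\nu>0$, the planar solution converges to the point where $U$, $W$ and $\hat W$ all vanish. As in Lemma 10, EGD keeps all scores positive from the first iteration until it reaches a trapped state with $\hat V<v$ and $\|b-\tau\omega\|\le1$.

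From that iteration on, we show by induction that, as long as $\rho M\le\kappa^2$, the state is trapped and
$$\hat V\le2v,\qquad \|b-\tau\omega\|\le2\sqrt T+\delta T .$$

If $\hat V_k\le v$, then (26) gives $\hat V_{k+1}\le2v$. Suppose instead that $\hat V_k\ge v$. By (16) and (17), $W+\hat W\le C(|F|+\sqrt U)$. So either $U_k\ge cv^2$ or $|F_k|\ge cv$, and the right-hand side of (26) is negative. In both cases $\hat V_{k+1}\le2v$, and hence $U_{k+1}+W_{k+1}\le3v$.

Summation by parts in (26) gives (22), with a sum in place of the integral. The inequality in (23) is pointwise, and an Euler step adds only $O(\rho^2\mu^2)$ to the resulting bound on the increment of $\|b-\tau\omega\|^2$. The conclusion of Lemma 9 therefore holds at the next iterate. This closes the induction.

Finally, $M_k\le C(1+\mu\rho k)$. The condition $\rho M_k\le\kappa^2$ thus holds whenever $\rho\le c$ and $k\le c/(\mu\rho^2)$, for a constant $c$ depending on $\kappa$. All scores are positive throughout this range. ∎

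## 5 Discussion

**What the results rule out.** On the data of Theorem 2, the loss of GD tends to zero, while that of Edge Flow stays above $p_{\min}\log2$ and may diverge. No general theorem can therefore state that Edge Flow predicts the limiting loss, the implicit bias or the EoS exit time of GD. This holds even for convex losses with bounded derivatives and a simple top eigenvalue. Neither floor helps, and refining the discretization lengthens the lower bound on the delay. These results do not contradict the neural network experiments of Marion (2026), who does not claim that the model applies universally.

**What to change.** Equation (3) reads the curvature at the center. In the trap, the endpoints move arbitrarily far from the center, so this curvature no longer reflects the gradients there. Theorem 1 shows that bounding the magnitude by the largest possible GD half-step is enough to restore convergence on separable data.

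**Open questions.** We have not quantified how small $\gamma$ must be. For $d>2$, our results for equally weighted data with an intercept leave open the learning rates between roughly $8n/(d-1)$ and $8n$. We also do not prove an upper bound matching the factor $K^2$ in Theorem 4. Finally, it would be useful to know whether a similar trap occurs in networks trained with cross-entropy on imbalanced classes.

## A Convergence, and Comparison with Rod Flow

In our time units, the Rod Flow of Regis and Chewi (2026b) keeps equation (1) and evolves the vector $\Delta=xu$ by
$$\dot\Delta=\tfrac12\big(\nabla L(\bar w+\Delta)-\nabla L(\bar w-\Delta)\big)-\tfrac2\eta\Delta .$$
Since $\|\nabla L\|\le R$, its half-length satisfies $\dot x\le R-2x/\eta$. It therefore preserves the bound $x\le\eta R/2$. We prove Theorem 1 for the two models together.

**A bounded magnitude gives a small average loss.** We adapt the comparator argument of Wu et al. (2024). Suppose that $x_s\le\bar x$ for all $s$, and let
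$$\bar L_s(w)=\tfrac12\big(L(w+x_su_s)+L(w-x_su_s)\big).$$
This function is convex and at least $L$. For $t\ge\Gamma^{-2}$, put
$$w^\circ=\frac{\log(\Gamma^2t)+R\bar x}{\Gamma}\,w_* .$$
Then $\bar L_s(w^\circ)\le1/(\Gamma^2t)$. By (1) and convexity,
$$\frac12\frac{d}{ds}\|\bar w_s-w^\circ\|^2\le\frac1{\Gamma^2t}-L(\bar w_s).$$
Integrating over $[0,t]$ gives
$$\int_0^tL(\bar w_s)\,ds\le\frac{1+\log^2(\Gamma^2t)+R^2\bar x^2}{\Gamma^2}.\tag{27}$$
For $\bar x=\eta R/2$, this is (6).

**Without a floor, a bounded magnitude gives convergence.** Since $\ell''\le|\ell'|\le\ell$, we have
$$S(w)\le R^2L(w),\qquad L(w')\le e^{R\|w'-w\|}L(w).$$
So $\dot x\le(CL(\bar w)-2/\eta)x$ for Edge Flow, capped or not, and for Rod Flow, with $C=R^2e^{R\bar x}$. By (27), $x_t\to0$ exponentially.

Let $w_t$ be gradient flow from the origin. We have $\|\dot{\bar w}+\nabla L(\bar w)\|\le R^2x/4$, and $\nabla L$ is monotone. Hence
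$$\|\bar w_t-w_t\|\le\frac{R^2}{4}\int_0^\infty x_s\,ds<\infty .$$
The loss $L(w_t)$ is nonincreasing, and it tends to zero by (27) with $\bar x=0$. Therefore $L(\bar w_t)\to0$. This proves (ii).

**Below the threshold, the magnitude is bounded.** The velocity (1) is a positive combination of the $z_i$, in which $z_i$ has coefficient at least $\frac12p_i\sigma(-z_i^\top\bar w)$. Therefore
$$w_*^\top\dot{\bar w}\ge\frac\Gamma R\|\dot{\bar w}\|,\qquad w_*^\top\dot{\bar w}\ge\frac\Gamma2\sum_ip_i\,\sigma(-z_i^\top\bar w).$$
If $w_*^\top\bar w$ were bounded, the first inequality would bound $\bar w$, and the second would then force $w_*^\top\bar w$ to grow linearly. So $\|\bar w_t\|\to\infty$.

If $\eta S_\infty<2$, it follows that $S(\bar w_t)<2/\eta$ for all large $t$. Both floors are bounded, so $x$ is bounded, with or without a floor. The two previous steps now give the first two claims of (i).

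Finally, let $\|w\|\to\infty$ along a sequence whose direction converges. If no $d$ of the $z_i$ are linearly dependent, at most $d-1$ of them are orthogonal to the limiting direction. For all the others, $\ell''(z_i^\top w)\to0$. Since $\ell''\le\frac14$, we get $S_\infty\le(d-1)R^2\max_ip_i/4$. ∎
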